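# Quantum Cryptography without Hardness of Improper Distribution Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classically, one-way functions exist if and only if efficiently samplable distributions are hard to learn on average. It does not matter whether the learner must be proper or may output any sampler. Hiroka, Hsieh, and Morimae proved a quantum version for proper learning, with one-way puzzles (OWPuzzs) in place of one-way functions, and left the improper case open. We give a negative answer relative to an oracle. We construct a unitary oracle relative to which a single polynomial-time algorithm learns the output distribution of every polynomial-size quantum circuit, in the worst case and in statistical distance. Relative to the same oracle, OWPuzzs and even pseudorandom unitaries exist, and $\mathbf{BQP}=\mathbf{QCMA}$. The oracle may be queried in superposition, controlled, inverted, conjugated, and transposed. Thus no argument that relativizes to unitary oracles derives hardness of generative learning from these primitives. In the proof, Haar random unitaries are revealed gradually along a Brownian motion, and an online learner builds each hypothesis as they are revealed.

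## 1 Introduction

Cryptography and learning have long been viewed as opposites [Val84]. For distribution learning, this view is a theorem. Kearns et al. [KMR+94] used pseudorandom functions to construct efficiently samplable distributions for which no efficient learner can produce an approximate sampler. Hirahara and Nanashima [HN23] showed that average-case hardness of this task characterizes one-way functions (OWFs). These results concern *improper* learning, in which any efficient sampler is an acceptable hypothesis. This is the task of generative modeling: the learner must produce new data and need not identify the mechanism behind the old data.

Quantum cryptography has primitives that may exist without OWFs [Kre21]. Pseudorandom unitaries (PRUs) [JLS18] are among the strongest of them. They yield pseudorandom states, private-key quantum money, commitments, and secure computation [JLS18, MY22, AQY22]. They also yield one-way puzzles (OWPuzzs) [KT24], a quantum counterpart of OWFs.

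Hiroka, Hsieh, and Morimae [HHM25] proved that OWPuzzs exist exactly when *proper* quantum distribution learning is hard on average. A proper learner must name a member of the given family, so its difficulty may lie in the naming alone. They also showed that classically the proper and improper notions of hardness coincide. That argument uses pseudorandom functions, and they left its quantum analogue open.

> *Does quantum cryptography imply that some efficiently samplable distributions are hard to learn, when the learner may output any quantum circuit?*

### 1.1 Our Results

We construct a relativized world in which PRUs exist and every efficiently samplable distribution is learnable.

**Theorem 1.1.** *There exist a unitary oracle $\mathcal O$ and a deterministic polynomial-time algorithm $\mathsf{Learn}$, which makes no queries, such that the following hold.*

1. *For all sufficiently large $n$ and every $\mathcal O$-circuit $C$ of size at most $n$,*
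$$\Pr\left[\mathsf{SD}(h^{\mathcal O},C^{\mathcal O})\le \frac1n\ :\ \begin{array}{l}x_1,\dots,x_{n^8}\leftarrow C^{\mathcal O}\\ h\leftarrow\mathsf{Learn}(1^n,x_1,\dots,x_{n^8})\end{array}\right]\ge1-2^{-n}.$$
*Here $h$ is the description of an $\mathcal O$-circuit.*
2. *PRUs exist relative to $\mathcal O$. For all sufficiently large security parameters $n$, every distinguishing circuit of size at most $2^{n/2}$ has advantage at most $2^{-n}$.*
3. $\mathbf{PromiseBQP}^{\mathcal O}=\mathbf{PromiseQCMA}^{\mathcal O}$.

Any inverse-polynomial accuracy is obtained by increasing $n$. The target may use all of $\mathcal O$. In particular, it may run earlier hypotheses coherently and measure their purifications in any efficient basis.

**Proper and improper learning.** Theorem 1.1 separates the two notions.

**Theorem 1.2.** *The oracle of Theorem 1.1 can be chosen so that, relative to it, OWPuzzs exist and proper quantum distribution learning is hard on average, while improper quantum distribution learning is easy in the worst case.*

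Properness therefore cannot be removed from the characterization of [HHM25] by a proof that relativizes to unitary oracles. This remains true if one strengthens the assumption from OWPuzzs to PRUs and asks only for worst-case hardness.

**Scope.** It matters that the oracle is unitary. An oracle that merely handed out samples would forbid purification and rewinding, which are available for real circuits. Our oracle allows both, and the adversary sees the full description of each hypothesis. We do not obtain a classical oracle. We also make no claim about learning quantum states, or about agnostic learning of sources that are not efficiently samplable.

### 1.2 Related Works

**Learning and quantum cryptography.** The closest work is [HHM25]. Cojocaru and Lewis [CL26] characterize the hardness of learning mixed states, again for proper learners. Hiroka, Hsieh, and Shirakawa [HHS26] characterize infinitely-often OWPuzzs through a form of inductive inference. Hardness of learning generators for quantum circuits is known under assumptions that imply OWFs; see, for example, [HIN+23]. Gray, Hiroka, and Hsieh [GHH26] learn uniform classical samplers by weakening the goal to computational indistinguishability. Our learner achieves statistical closeness for non-uniform targets.

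**Oracle separations.** Kretschmer [Kre21] gave a unitary oracle relative to which PRUs exist and $\mathbf{BQP}=\mathbf{QMA}$. His argument rests on concentration of acceptance probabilities over Haar random unitaries. Once concentration is available, we derive Items 2 and 3 as he does. Our task is to retain concentration after adding hypotheses that depend on those unitaries. Cakan [Cak26] obtains OWPuzzs with $\mathbf P=\mathbf{QCMA}$ relative to a classical oracle. Chen, Morimae, and Yamakawa [CMY26] give an oracle with average-case hard problems but no OWPuzzs. To our knowledge, no earlier work separates OWPuzzs from hardness of improper distribution learning.

**Techniques.** We use Scheffé tests [Yat85, DL01], the harmonic mistake bound for a random consistent hypothesis [Maa91], the hybrid argument [BBBV97], the polynomial method [BBC+01, Zha12], purified oracles [Zha19], and swap oracles for state preparation [GZ25]. Revealing a random object along a diffusion is inspired by stochastic localization [Eld13]. Wu [Wu20] applied stochastic calculus to an oracle separation, and Hhan [Hha26] obtained one by bounding derivatives of query algorithms. The new ingredients here are the online construction of the oracle and Lemma 3.3, which makes it secure.

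### 1.3 Technical Overview

**Why the obvious oracle fails.** Start with Haar random unitaries. Add a gate that takes a list $\tau$ of samples and draws from the circuit that fits them best. This gate can break the cryptography. Suppose $P_0$ and $P_1$ are statistically far but computationally indistinguishable. If the circuit selected for $P_1$ occasionally outputs a visible marker, its error may be small, but an adversary who samples long enough learns which circuit was selected. Concentration of measure does not help, because the selection is a discontinuous function of the unitaries.

**Choosing before seeing.** We reveal the unitaries along a Brownian motion. At each moment, every circuit $z$ has a forecast $D_z$ of its output distribution. For each $\tau$, the hypothesis follows one candidate $z$ that the samples have not refuted. The candidate used for the next increment is thus chosen before that increment is drawn.

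When a candidate is refuted, we switch to another and post-process its output so that the current hypothesis does not change. Each switch costs some accuracy. We compare two candidates as soon as their forecasts become $\eta$-far, so a switch costs $O(\eta)$. If the $2^n$ candidates are tried in random order, the expected number of switches is at most $n$. The total error is $O(n\eta)$.

**Security.** We follow the forecast of an adversary's acceptance probability through this process. Switches do not change it. By Itô's formula, it evolves as a martingale plus a drift. The martingale is small because the dimension is large. The drift arises because the unitaries and exponentially many hypothesis samples all move with the same noise. Lemma 3.3 shows that a query algorithm cannot detect these correlations. So the final acceptance probability is close to its initial forecast, in which the relevant unitaries are independent of all hypotheses.

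## 2 Preliminaries

### 2.1 Basic Notations

QPT means quantum polynomial time, and $\mathsf{SD}$ is statistical distance. We identify a circuit with its output distribution. We write $|v|$ for the Euclidean norm of a real vector, and $\|\cdot\|$ for the norm of a state or the operator norm.

A *kernel* $K$ is a randomized map, and $KP$ is the image of a distribution $P$. The kernel $\mathsf{Move}(P,Q)$ keeps its input $y$ with probability $\min\{1,Q(y)/P(y)\}$, or with probability one if $P(y)=0$. Otherwise it samples proportionally to $\max\{Q-P,0\}$. It maps $P$ to $Q$ and changes a sample of $P$ with probability $\mathsf{SD}(P,Q)$.

### 2.2 Oracles, Learning, and Cryptographic Primitives

A *unitary oracle* is a sequence of unitary gates. Access to a unitary always includes its inverse, complex conjugate, transpose, and their controlled versions. Circuits also use a fixed finite universal gate set containing NOT.

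The *size* of a circuit is the length of a self-delimiting binary description listing its input wires, its output wires, and all wires of every gate. For $z\in\{0,1\}^n$, let $C_z$ be the circuit described by a prefix of $z$, or a trivial circuit if there is none. Its output is padded with zeros to $n$ bits. Its input is zero unless specified.

**Definition 2.1 (Distribution learning [KMR+94, HHM25]).** Consider QPT algorithms $\mathcal S$ and $\mathcal D$. A learner receives polynomially many independent samples of $\mathcal D(1^n,z)$, where $z\leftarrow\mathcal S(1^n)$. A *proper* learner outputs $z'$, which represents $\mathcal D(1^n,z')$. An *improper* learner outputs any quantum circuit. Learning is *hard on average* if, for some $\mathcal S,\mathcal D$ and polynomial $p$, every QPT learner has statistical error above $1/p(n)$ with probability at least $1/p(n)$, for all sufficiently large $n$.

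**Definition 2.2 (PRUs [JLS18]).** A PRU is an efficiently implementable keyed family of unitaries such that no efficient adversary distinguishes access to a uniformly keyed member from access to a Haar random unitary with non-negligible advantage.

**Definition 2.3 (OWPuzzs [KT24]).** A OWPuzz consists of a QPT sampler of classical pairs $(\mathsf{puzz},\mathsf{ans})$ and an unbounded verifier. Sampled pairs are accepted with overwhelming probability. Given $\mathsf{puzz}$, every QPT adversary finds an accepted answer with negligible probability.

### 2.3 Lemmas

A *table* is a finite family $Y=(Y_j)$ of strings. A query is the unitary $|j,y\rangle\mapsto|j,y\oplus Y_j\rangle$, possibly controlled or restricted to a subset of the indices.

**Lemma 2.4.** *Let $F(Y)$ be the acceptance probability of a $q$-query algorithm, and let the entries $Y_j\leftarrow P_j$ be independent. Let $F_j(y)$ be the mean of $F$ when entry $j$ is set to $y$. If each signed measure $\nu_j$ has total mass zero and $\|\nu_j\|_1\le2\gamma$, then*
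$$\Big|\sum_j\sum_y\nu_j(y)F_j(y)\Big|\le8q^2\gamma.$$
*Consequently, changing every $P_j$ by at most $\gamma$ in statistical distance changes $\mathbb EF$ by at most $8q^2\gamma$.*

*Proof.* The function $F$ is a sum of functions of at most $2q$ entries each [BBC+01]. For any distributions $\mu_j$, its mean under the laws $(1-\lambda)P_j+\lambda\mu_j$ is therefore a polynomial in $\lambda$ of degree at most $2q$. It maps $[0,1]$ into $[0,1]$, so Markov's inequality for polynomials bounds its derivative at zero by $4q^2$. That derivative is $\sum_{j,y}(\mu_j-P_j)(y)F_j(y)$. Write $\nu_j=\gamma(\mu_j-\mu'_j)$ for distributions $\mu_j,\mu_j'$ and subtract. The last statement follows by integrating along the segment between the two families of laws. ∎

Let $\mathbb G=\mathrm U(N)^m$. Give each factor of its Lie algebra the inner product $N\operatorname{Tr}(X^\dagger X')$. Let $(X_a)$ be the union of orthonormal bases of the factors. In each factor,
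$$\sum_aX_a^\dagger X_a=I,\qquad \Big\|\sum_av_aX_a\Big\|\le N^{-1/2}|v|.\tag{1}$$
Define $\partial_af(g)=\frac{d}{d\theta}f(e^{\theta X_a}g)|_{\theta=0}$, $\nabla=(\partial_a)_a$, and $\Delta=\sum_a\partial_a^2$. Let $B_r$ be Brownian motion on $\mathbb G$ with generator $\Delta$, started at the identity. We use the following standard facts [Hsu02, Lév08].

- The paths are continuous, the increments are independent and stationary, and $(e^{r\Delta}f)(g)=\mathbb Ef(gB_r)$.
- (Itô's formula.) For smooth $f$, the process $f(r,gB_r)-\int_0^r(\partial_r+\Delta)f$ is a continuous martingale with quadratic variation $\int_0^r2|\nabla f|^2$. The integrands are evaluated along the path.
- A continuous martingale with quadratic variation at most $v$ ever moves more than $x$ from its initial value with probability at most $2e^{-x^2/(2v)}$.
- On $\mathrm U(N)$, the eigenvalues of $-\Delta$ are $\frac1N\big(\sum_i\lambda_i^2+\sum_{i<j}(\lambda_i-\lambda_j)\big)$, for integers $\lambda_1\ge\dots\ge\lambda_N$. Hence every nonzero eigenvalue on $\mathbb G$ is at least $1$.

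**Lemma 2.5.** *Let $F:\mathbb G\to[0,1]$ be a polynomial of degree at most $d$ in the matrix entries and their conjugates. For every $g$,*
$$\big|\mathbb EF(gB_u)-\mathbb E_{\mathrm{Haar}}F\big|\le(2mN^2+1)^{d/2}e^{-u}.$$

*Proof.* Polynomials of degree at most $d$ form a translation-invariant space of dimension $D\le(2mN^2+1)^d$. For an $L^2$-orthonormal basis $(f_i)$, the function $\sum_i|f_i|^2$ is translation invariant, so it equals $D$. Thus $\|f\|_\infty\le\sqrt D\|f\|_2$ on this space. Apply this to $e^{u\Delta}F-\mathbb E_{\mathrm{Haar}}F$, whose $L^2$ norm is at most $e^{-u}$. ∎

## 3 Query Algorithms under Spread Perturbations

Fix $\delta>0$. In this section, objects depend smoothly on a real vector $\theta$, and derivatives are taken at $\theta=0$. We study perturbations whose total size is bounded and whose size in any single direction is smaller by a factor $\delta$.

**Definition 3.1.** A unitary $G(\theta)$ is *$\alpha$-spread* if its derivatives $E_a=\partial_aG$ satisfy, for all real $v$,
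$$\Big\|\sum_aE_a^\dagger E_a\Big\|\le\alpha^2,\qquad\Big\|\sum_av_aE_a\Big\|\le\alpha\delta|v|.$$
A distribution $P(\theta)$ on a finite set is *$\beta$-spread* if its score $\sigma(y)=\nabla P(y)/P(y)$ satisfies, for all real $v$,
$$\mathbb E_P|\sigma|^2\le4\beta^2,\qquad\mathbb E_P\langle\sigma,v\rangle^2\le4\beta^2\delta^2|v|^2.$$

If $P(y)=0$, nonnegativity gives $\nabla P(y)=0$, and we set $\sigma(y)=0$. We always have $\mathbb E_P\sigma=0$. Since $G^\dagger E_a$ is anti-Hermitian, $\|\sum E_aE_a^\dagger\|=\|\sum E_a^\dagger E_a\|$. Hence $G^\dagger$ is also $\alpha$-spread.

**Lemma 3.2.**

1. *Spread parameters add under products of unitaries.*
2. *If $V(\theta)$ is $\alpha$-spread, a fixed projective measurement of $V(\theta)|0\rangle$ has an $\alpha$-spread outcome.*
3. *Fixed kernels, and mixtures with fixed weights, preserve $\beta$-spread distributions.*
4. *Suppose a table has independent entries with $\beta$-spread laws. The table can be replaced by registers in a fixed state, and each query by a $2\beta$-spread gate, without changing an algorithm's output distribution to first order in $\theta$.*

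The next lemma is our main estimate. Its bounds do not depend on the number of entries.

**Lemma 3.3.** *Let the entries of $Y$ be independent with $\beta$-spread laws, and let $\sigma_j=\sigma_j(Y_j)$ be their scores. Let $F(Y,\theta)$ be the acceptance probability of a circuit with $q$ queries to $Y$. Suppose its other gates are independent of $Y$, with spread parameters summing to at most $\alpha$. Then, at $\theta=0$,*
$$\Big|\sum_j\mathbb E\langle\sigma_j,\nabla_\theta F\rangle\Big|\le24q^2\alpha\beta\delta,\tag{2}$$
$$\Big|\sum_{j\ne j'}\mathbb E\big[\langle\sigma_j,\sigma_{j'}\rangle F\big]\Big|\le192q^3\beta^2\delta.\tag{3}$$

*Proof of Lemma 3.2.* Item 1 follows from the product rule and the triangle inequality, since $\|\sum E_a^\dagger E_a\|^{1/2}$ is the norm of the block column $(E_a)_a$.

For Item 2, let $\Psi=V|0\rangle$ and $P(y)=\|\Pi_y\Psi\|^2$. Cauchy–Schwarz gives
$$\sum_y\frac{(\partial_vP(y))^2}{P(y)}\le4\sum_y\|\Pi_y\partial_v\Psi\|^2=4\|\partial_v\Psi\|^2.$$
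This is the directional bound. Summing over coordinate directions gives the other bound.

Item 3 follows from the joint convexity and homogeneity of $(x,p)\mapsto x^2/p$.

For Item 4, let $P_j$ be the law of entry $j$ at $\theta=0$. Define
$$|p_j\rangle=\sum_y\sqrt{P_j(y)}|y\rangle,\qquad|w_{j,a}\rangle=\tfrac12\sum_y\sigma_{j,a}(y)\sqrt{P_j(y)}|y\rangle.$$
These two vectors are orthogonal. Put $A_{j,a}=|w_{j,a}\rangle\langle p_j|-|p_j\rangle\langle w_{j,a}|$ and $R_j(\theta)=\exp(\sum_a\theta_aA_{j,a})$. Measuring $R_j(\theta)|p_j\rangle$ gives the law of entry $j$ to first order.

Initialize register $j$ to $|p_j\rangle$. Answer a query at index $j$ with $R_j(\theta)^\dagger\,\mathrm{XOR}_j\,R_j(\theta)$, where $\mathrm{XOR}_j$ adds register $j$ to the answer register. This simulates a table drawn from the measured laws.

The derivative of this gate is block diagonal in the queried index, with blocks $[\mathrm{XOR}_j,A_{j,a}]$. In direction $v$, block $j$ has norm at most $2\|\sum_av_aw_{j,a}\|=(\mathbb E\langle\sigma_j,v\rangle^2)^{1/2}$. Both bounds for a $2\beta$-spread gate follow. ∎

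*Proof of Lemma 3.3.* Write $F=\frac12+\frac12\langle0|V^\dagger\Gamma V|0\rangle$, where $V$ is the circuit and $\Gamma$ is the reflection about its accepting subspace. The product $V^\dagger\Gamma V$ has $m=2q$ queries and total spread at most $2\alpha$.

Differentiating one gate, of spread $\alpha'$, gives $\langle0|L(Y)E_aR(Y)|0\rangle$ with $L$ and $R$ unitary. Put $E(v)=\sum_av_aE_a$. For (2), it suffices to prove
$$\Big|\sum_j\mathbb E\langle0|L(Y)E(\sigma_j)R(Y)|0\rangle\Big|\le6m^2\alpha'\beta\delta.\tag{4}$$

Let $Y^j$ be $Y$ with entry $j$ resampled. It has the same law as $Y$ and is independent of $\sigma_j$. With $L^j=L(Y^j)$, $R^j=R(Y^j)$, and $E=E(\sigma_j)$, we have
$$LER=L^jER^j+(L-L^j)ER^j+L^jE(R-R^j)+(L-L^j)E(R-R^j).$$
The first term has mean zero.

*The second and third terms.* For a given query, let $\Pi_j$ project onto the states that query entry $j$. These projectors are mutually orthogonal. Telescoping over the queries $O_\ell$ in $L$ gives
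$$L-L^j=\sum_\ell L_{>\ell}(Y)\,\Pi_j\big(O_\ell(Y)-O_\ell(Y^j)\big)\Pi_j\,L_{<\ell}(Y^j).$$
By Cauchy–Schwarz, query $\ell$ contributes to (4) at most
$$2\Big(\sum_j\mathbb E\|\Pi_jL_{>\ell}(Y)^\dagger|0\rangle\|^2\Big)^{1/2}\Big(\sum_j\mathbb E\|\Pi_jL_{<\ell}(Y^j)E(\sigma_j)R(Y^j)|0\rangle\|^2\Big)^{1/2}.$$
The first sum is at most $1$. For fixed vectors $\xi_a$, the directional bound on the score, applied to each real coordinate, gives
$$\mathbb E\Big\|\sum_a\sigma_{j,a}\xi_a\Big\|^2\le4\beta^2\delta^2\sum_a\|\xi_a\|^2.$$
Apply this conditionally on $Y^j$, and then replace $Y^j$ by the identically distributed $Y$. The second sum is at most
$$4\beta^2\delta^2\,\mathbb E\sum_a\sum_j\|\Pi_jL_{<\ell}(Y)E_aR(Y)|0\rangle\|^2\le4\beta^2\delta^2\alpha'^2.$$
So each query in $L$ contributes at most $4\alpha'\beta\delta$. Taking adjoints gives the same bound for each query in $R$ in the third term. Together the two terms contribute at most $4m\alpha'\beta\delta$.

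*The fourth term.* Telescope so that the factors adjacent to $|0\rangle$ use $Y^j$. This gives
$$\|(R-R^j)|0\rangle\|\le2\sum_\ell\|\Pi_j\rho_\ell(Y^j)\|,\qquad\|(L-L^j)^\dagger|0\rangle\|\le2\sum_{\ell'}\|\Pi_j\lambda_{\ell'}(Y^j)\|.$$
Here $\rho_\ell$ and $\lambda_{\ell'}$ are the unit vectors just before the queries of $R$ and $L^\dagger$. Also $\|E(\sigma_j)\|\le\alpha'\delta|\sigma_j|$. This bound is independent of $Y^j$ and has mean at most $2\alpha'\beta\delta$.

After replacing $Y^j$ by $Y$, use $\sum_j\|\Pi_j\rho_\ell(Y)\|\,\|\Pi_j\lambda_{\ell'}(Y)\|\le1$. There are at most $m^2/4$ pairs $(\ell,\ell')$, so the fourth term contributes at most $2m^2\alpha'\beta\delta$. This proves (4), and hence (2).

For (3), fix a set $J$ of indices. Let $\widetilde F(Y_J,\theta)$ be the mean of $F(Y,0)$ when the entries outside $J$ are drawn from their laws at $\theta$. Then
$$\sum_{j\in J,\ j'\notin J}\mathbb E\big[\langle\sigma_j,\sigma_{j'}\rangle F\big]=\sum_{j\in J}\mathbb E\langle\sigma_j,\nabla_\theta\widetilde F\rangle.$$
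Split each query into one inside $J$ and one outside $J$, and apply Lemma 3.2(4) to the latter. By (2) with $\alpha=2q\beta$, the displayed quantity has absolute value at most $48q^3\beta^2\delta$. Now average over a uniformly random $J$. Each ordered pair $j\ne j'$ appears with probability $1/4$, which gives (3). ∎

## 4 Construction of the Oracle

### 4.1 The Gates

The oracle has a *level* for every $n\ge2$. Put $N_n=2^{100n}$ and $\eta_n=n^{-3}$. An index of level $n$ is a string $\tau\in\{0,1\}^{n^9}$, which we also read as a list of $n^8$ samples of $n$ bits each.

Level $n$ is specified by a function $f_n:\{0,1\}^n\to\{0,1\}$ and, for every $\tau$, by unitaries $U_\tau,H_\tau\in\mathrm U(N_n)$ and a table $Y_\tau$ of $N_n$ strings of length $n$. Define
$$|\psi_\tau\rangle=\frac1{\sqrt{N_n}}\sum_j|Y_{\tau,j}\rangle\otimes H_\tau|j\rangle,\qquad|\chi_\tau\rangle=|0\rangle|0\rangle-|1\rangle|\psi_\tau\rangle.$$
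The level has three gates, each controlled by a register containing $\tau$.

1. The first applies $U_\tau$.
2. The second applies $W_\tau=I-|\chi_\tau\rangle\langle\chi_\tau|$, which swaps $|0\rangle|0\rangle$ and $|1\rangle|\psi_\tau\rangle$.
3. The third adds $f_n(z)$ to a target bit, where $z$ is the first $n$ bits of $\tau$.

Measuring the first register of $|\psi_\tau\rangle$ samples the empirical distribution $\widehat Y_\tau$ of the table.

The vector $\chi_\tau$ is obtained from a fixed real vector by a table query followed by $H_\tau$, both controlled on the first qubit. Hence the second gate can be implemented with two table queries and one use each of $H_\tau$ and $H_\tau^\dagger$. For its conjugate or transpose, replace $H_\tau$ by its conjugate.

A gate of level $n$ has *cost* $n^9\ge512$. A *test of cost $T$* is a randomized query algorithm with one output bit whose oracle gates always have total cost at most $T$. Its other operations are unrestricted. We use the same notion of cost for algorithms with longer outputs. A circuit of size $n$ has cost at most $n$, so it uses only levels below $n$.

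### 4.2 The Sampling Process

We sample the oracle in stages $k=2,3,\dots$, using discrete times $i=0,1,\dots$. Stage $k$ runs from time $i_k$ to time $i_{k+1}=i_k+1+M_k$, where $i_2=0$. The integers $M_k$ are chosen in Section 4.3.

Level $n$ is *born* at time $i_{k(n)}$, where $k(n)=\max\{2,\lceil\log_2n\rceil\}$. It is *pending* from that time through time $i_n$. While it is pending, we maintain a distribution $Q_{\tau,i}$ on $\{0,1\}^n$ for each of its indices.

Let $\mathbb G_k$ be the product of the $2^{k^9+1}$ unitary groups at level $k$, and let $u_k=4^k$.

**Stage $k$:**

1. *Opening step.* Draw all entries of each level-$k$ table $Y_\tau$ independently from $Q_{\tau,i_k}$. Draw a Haar random $g_0\in\mathbb G_k$.
2. *Brownian steps.* Reveal an independent Brownian path $g_r=g_0B_r$, for $0\le r\le u_k$, in $M_k$ steps of equal duration.
3. Set $(U_\tau,H_\tau)_\tau=g_{u_k}$. These unitaries are exactly Haar distributed.

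The *forecast at time $i$* is the following random choice of all levels born so far, given the history.

- Everything already determined has its actual value. This includes each $f_n$, which is determined at birth.
- If the Brownian path of the current stage has reached $g_r$, the unitaries of that level are $g_rB_{u_k-r}$, with a fresh Brownian motion $B$.
- Each pending level has fresh Haar unitaries and fresh table entries drawn from $Q_{\tau,i}$.

All fresh choices are independent. Let $p_i(A)$ be the acceptance probability of a test $A$ in this forecast, and let $D_{z,i}$ be the output distribution of $C_z$. Both include the average over the fresh choices.

It remains to define $Q_{\tau,i}$ and $f_n$. At each time $i$, we process the pending levels in increasing order. When level $n$ is reached, $D_{z,i}$ is already defined for all $z\in\{0,1\}^n$.

**Update of level $n$ at time $i$:**

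1. If the level is born now, set $f_n(z)=1$ exactly when, on some input, $C_z$ outputs first bit $1$ with forecast probability at least $1/2$.
2. A pair $z<z'$ holds a *duel* at the first pending time at which $\mathsf{SD}(D_{z,i},D_{z',i})>\eta_n$. Let $S=\{y:D_{z,i}(y)>D_{z',i}(y)\}$. For each $\tau$, the loser is the candidate whose probability of $S$ is farther from the fraction of samples in $\tau$ that lie in $S$. In a tie, $z$ loses. Let $\mathcal V_{\tau,i}$ be the set of candidates that have lost no duel so far.
3. For every $\tau$ and every linear order $\pi$ on $\{0,1\}^n$, define a candidate $z_i$ and a kernel $K_i$; we suppress their dependence on $(\tau,\pi)$. Let $z_i$ be the $\pi$-first element of $\mathcal V_{\tau,i}$, or $0^n$ if that set is empty. At birth, $K_i$ is the identity. Later, if $z_i=z_{i-1}$, put $K_i=K_{i-1}$. Otherwise a *switch* occurs, and
$$K_i=\mathsf{Move}\big(D_{z_i,i},\,K_{i-1}D_{z_{i-1},i}\big).$$
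4. Set $Q_{\tau,i}=\mathbb E_\pi[K_iD_{z_i,i}]$, where $\pi$ is uniform.

We call the pairs $(z_i,K_i)$ the *controls*. The essential property is that updating them does not change the hypothesis. At every pending time after birth,
$$Q_{\tau,i}=\mathbb E_\pi[K_iD_{z_i,i}]=\mathbb E_\pi[K_{i-1}D_{z_{i-1},i}].\tag{5}$$
The times and sets of the duels do not depend on $\tau$, and the sets $\mathcal V_{\tau,i}$ do not depend on $\pi$.

### 4.3 Forecasts with Fixed Controls

Fix a stage $k$, the lower levels, the level-$k$ tables, and the functions $f_n$ for $n\le2^k$. Fix any value $c$ of all controls at levels $k<n\le2^k$.

For $r\in[0,u_k]$ and $g\in\mathbb G_k$, define a forecast as above, with level-$k$ unitaries $gB_{u_k-r}$. Its pending tables have entry laws
$$Q_\tau(r,g)=\mathbb E_\pi[K\,D_z(r,g)].$$
Here $(z,K)$ is the control of $(\tau,\pi)$ in $c$, and $D_z(r,g)$ is the output distribution of $C_z$ in this same forecast. This is a recursion on the level.

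For a test $A$ of cost at most $2^k$, let $p_A^c(r,g)$ be its acceptance probability. It is smooth in $(r,g)$. Suppose the Brownian step from time $i$ to $i+1$ goes from $(r,g)$ to $(r',g')$, and let $c$ be the controls at time $i$. By (5) and induction on the level,
$$p_i(A)=p_A^c(r,g),\qquad p_{i+1}(A)=p_A^c(r',g').\tag{6}$$

Call stage $k$ *regular* if the following two conditions hold.

- **(R1)** Every level-$k$ table satisfies $\mathsf{SD}(\widehat Y_\tau,Q_{\tau,i_k})\le2^{-40k}$.
- **(R2)** Each Brownian step changes each $D_z$, for $z$ of length at most $2^k$, by at most $2^{-14k}$ in statistical distance.

By Hoeffding's inequality and a union bound over indices and subsets of $\{0,1\}^k$, condition (R1) fails with probability at most $2^{k^9+2^k}\exp(-2\cdot2^{20k})\le2^{-20k}$. This holds for every history before the stage.

The finitely many functions $D_z(r,g)$ are jointly continuous in $r$, $g$, the controls, and the fixed data. All of these range over a compact set, so the continuity is uniform. Since Brownian paths are uniformly continuous on $[0,u_k]$, we can fix $M_k$ so large that (R2) fails with probability at most $2^{-k}$ for every history. No later bound depends on $M_k$.

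Let $\mathsf{Reg}_k$ be the event that all stages from $k$ onward are regular. By the Borel–Cantelli lemma, almost surely $\mathsf{Reg}_k$ holds for all sufficiently large $k$.

## 5 Stability of Acceptance Probabilities

For every test $A$, the value $p_i(A)$ eventually equals its acceptance probability with the actual oracle. Say that $A$ is *$k$-stable from time $i$* if $|p_{i'}(A)-p_i(A)|\le2^{-13k}$ for all $i'\ge i$. Throughout this section, $k$ is sufficiently large.

**Theorem 5.1.** *Let $i\ge i_k$, and condition on any history through time $i$. For every test $A$ of cost at most $2^k$,*
$$\Pr[\mathsf{Reg}_k\text{ holds and }A\text{ is not $k$-stable from time }i]\le\exp(-2^{60k}).$$

Since the history is arbitrary, the bound also applies to a test chosen at a stopping time. The theorem follows from two lemmas.

**Lemma 5.2.** *If (R1) holds at stage $k$, then $|p_{i_k+1}(A)-p_{i_k}(A)|\le2^{-14k}$ for every test of cost at most $2^k$.*

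**Lemma 5.3.** *Let $\delta=N_k^{-1/2}$. For all controls $c$ and every test $A$ of cost $T\le2^k$, at every $(r,g)$,*
$$|\nabla p_A^c|\le2T\delta,\qquad|(\partial_r+\Delta)p_A^c|\le T^6\delta.$$

*Proof of Theorem 5.1.* Consider the part of a stage $l\ge k$ that comes after time $i$. On $\mathsf{Reg}_k$, its opening step changes the forecast probability by at most $2^{-14l}$.

During a Brownian step the controls are fixed and determined by the past. By (6) and Itô's formula, the accumulated change over these steps is a drift plus a continuous martingale. By Lemma 5.3, the drift has absolute value at most $4^l\cdot2^{6l}\cdot2^{-50l}=2^{-42l}$. The quadratic variation is at most
$$2\cdot4^l\,(2\cdot2^l\cdot2^{-50l})^2=2^{3-96l}.$$
So the martingale exceeds $2^{-14l}$ in absolute value with probability at most $2\exp(-2^{68l-4})$.

Summed over $l\ge k$, these probabilities are at most $\exp(-2^{60k})$. Outside these events, on $\mathsf{Reg}_k$, the total change is at most $\sum_{l\ge k}3\cdot2^{-14l}\le2^{-13k}$. ∎

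*Proof of Lemma 5.2.* First fix all other levels and change only level $k$. After the opening step, its tables are fixed and its unitaries are $g_0B_{u_k}$. The acceptance probability has degree at most $2^{k+1}$ in these unitaries. By Lemma 2.5, replacing them by Haar unitaries changes it by at most
$$\big(2^{k^9+2}N_k^2+1\big)^{2^k}e^{-4^k}\le2^{-20k}.$$

With $H_\tau$ Haar random, $\psi_\tau$ has the law of $\sum_y\widehat Y_\tau(y)^{1/2}|y\rangle|e_y\rangle$, where $(e_y)$ is a Haar random orthonormal family. Two tables satisfying (R1) have empirical distributions within $2\cdot2^{-40k}$. Using the same family $(e_y)$ for both, and the inequality $\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2\le2\,\mathsf{SD}(P,Q)$, we couple their states within distance $2\cdot2^{-20k}$. Their gates $W_\tau$ are then within $6\cdot2^{-20k}$ in operator norm.

Fresh tables satisfy (R1) except with probability $2^{-20k}$. Thus replacing level $k$ by its forecast at time $i_k$ changes the acceptance probability by at most
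$$2^{-20k}+2\cdot2^k\cdot6\cdot2^{-20k}+2^{-20k}\le\epsilon_0:=2^{-18k}.$$

Now account for the pending levels above $k$. Let $d(T)$ be the supremum of $|p_{i_k+1}(A)-p_{i_k}(A)|$ over tests of cost $T\le2^k$. By (5), each entry law at level $n>k$ changes by at most $d(n)$. A test of cost $T$ makes at most $T$ table queries, so Lemma 2.4 gives
$$d(T)\le\epsilon_0+8T^2\max_{n^9\le T}d(n).$$
For $T<512$ there are no oracle gates, and $d(T)=0$. For larger $T$, induction gives $d(T)\le(1+8T^3)\epsilon_0\le T^4\epsilon_0$. Finally, $T^4\epsilon_0\le2^{-14k}$. ∎

*Proof of Lemma 5.3.* Use the local parameter $\theta\mapsto\exp(\sum_a\theta_aX_a)g$. Expand each $W$ gate as in Section 4.1, and regard all pending tables as one table $Y$. Conditional on $B_{u_k-r}$, each use of the level-$k$ unitaries, controlled on $\tau$, is $1$-spread by (1). The same holds for inverses, conjugates, and transposes.

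*The gradient.* We show by induction on $T$ that the output of every algorithm of cost $T$ is $T$-spread. This is trivial for $T<512$.

A pending level $n$ used by the algorithm has $n^9\le T$. Its entries are $n$-spread by the induction hypothesis and Lemma 3.2(3). By Lemma 3.2(4), a gate at that level contributes spread at most $4n\le n^9$. A level-$k$ gate contributes at most $2\le k^9$, and a lower-level gate contributes zero. Apply Lemma 3.2(1) and (2), and then average over $B_{u_k-r}$, the pending unitaries, and the algorithm's coins. This proves the claim.

For a test, the directional bound on the score now gives $|\nabla p_A^c|\le2T\delta$.

*The drift.* Put $\mathcal L=\partial_r+\Delta$. We again use induction, and may assume $T\ge512$. Let $F(g',Y)$ be the acceptance probability with level-$k$ unitaries $g'$ and pending table $Y$, averaged over the pending unitaries. Put $\overline F(r,g,Y)=\mathbb EF(gB_{u_k-r},Y)$. Then
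$$\mathcal L\overline F=0,\qquad\nabla\overline F=\mathbb E\,(\nabla F)(gB_{u_k-r},Y).$$
Writing $Q_j$ for the law of entry $j$, we have
$$p_A^c=\sum_Y\Big(\prod_jQ_j(Y_j)\Big)\overline F(r,g,Y).$$
The product rule gives
$$\mathcal Lp_A^c=\sum_{j,y}(\mathcal LQ_j)(y)\,\overline F_j(y)+2\sum_j\mathbb E\langle\sigma_j,\nabla\overline F\rangle+\sum_{j\ne j'}\mathbb E\big[\langle\sigma_j,\sigma_{j'}\rangle\overline F\big],$$
where $\overline F_j$ is defined as in Lemma 2.4.

Each $\mathcal LQ_j$ has total mass zero. If entry $j$ is at level $n$, then for every fixed set $S$, the number $Q_j(S)$ is the acceptance probability of a test of cost $n$: choose $\pi$, run $C_z$, apply $K$, and check membership in $S$. By induction, $\frac12\|\mathcal LQ_j\|_1\le n^6\delta\le T\delta$. Lemma 2.4 bounds the first term by $8T^3\delta$.

For the other terms, condition on $B_{u_k-r}$, the pending unitaries, and the coins. Lemma 3.3 applies with $q,\alpha,\beta\le T$. Altogether,
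$$|\mathcal Lp_A^c|\le(8T^3+48T^4+192T^5)\delta\le T^6\delta.\qquad∎$$

## 6 Learning and Cryptography Relative to the Oracle

Theorem 1.1 follows from the next three lemmas, by fixing an oracle for which all three hold.

**Lemma 6.1.** *Item 1 of Theorem 1.1 holds almost surely.*

**Lemma 6.2.** *Almost surely, the family $\{U_\tau\}$ satisfies Item 2 of Theorem 1.1.*

**Lemma 6.3.** *Item 3 of Theorem 1.1 holds almost surely.*

### 6.1 Improper Learning

*Proof of Lemma 6.1.* The algorithm $\mathsf{Learn}$ pads the samples to $n$ bits and concatenates them into $\tau$. It outputs the circuit that applies $W_\tau$ to zero, measures the first register of $\psi_\tau$, and removes the padding. It suffices to compare $\widehat Y_\tau$ with the padded target.

Fix a large $n$, and write $k=k(n)$ and $\eta=\eta_n$. Since $n\le2^k$, we have $2^{-13k}\le\eta/8$.

**Fixing the oracle.** Consider two kinds of tests of cost at most $n$.

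- At a duel with set $S$, each participant $z$ has a *duel test*: run $C_z$ and accept if its output lies in $S$.
- At a switch for $(\tau,\pi)$, the *switch test* runs the new candidate, applies the new kernel, and accepts if the kernel changes the output.

We ask that each test be $k$-stable from the time of its duel or switch. Call $\pi$ *bad for $\tau$* if one of its switch tests is not.

There are at most $2^{2n}$ duel tests, and at most $2^n$ switches for each $(\tau,\pi)$. Apply Theorem 5.1, and apply Markov's inequality to the fraction of bad orders. The probability that $\mathsf{Reg}_k$ holds but some duel test is unstable, or some $\tau$ has more than an $\eta$ fraction of bad orders, is at most
$$\big(2^{2n}+2^{n^9}\cdot2^n/\eta\big)\exp(-n^{60}).$$
This is summable in $n$. So almost surely, for all sufficiently large $n$, the event $\mathsf{Reg}_k$ holds and neither failure occurs. Fix such an outcome of the entire process.

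**The target survives.** Let the target be $C_{z^*}$. All lower levels are complete at time $i_n$, so its actual output distribution is $D^*=D_{z^*,i_n}$.

The sets $S$ in the duels of $z^*$ do not depend on $\tau$. By Hoeffding's inequality, except with probability $2^{n+1}e^{-n^2/32}\le2^{-n}$ over the samples, every such set has empirical frequency within $\eta/8$ of $D^*(S)$. Fix a list $\tau$ with this property.

By stability, each frequency is within $\eta/4$ of the probability predicted by $z^*$ at its duel. The opponent's prediction differs from that of $z^*$ by more than $\eta$. Hence $z^*$ loses no duel, and $z^*\in\mathcal V_{\tau,i}$ throughout.

**Each switch costs little.** Any two members of $\mathcal V_{\tau,i}$ have forecasts within $\eta$ at time $i$, since otherwise they would have held a duel. At a switch at time $i$, both $z_{i-1}$ and $z_i$ belong to $\mathcal V_{\tau,i-1}$. By (R2) and Lemma 5.2, one step moves each forecast by at most $\eta/8$. Therefore
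$$\mathsf{SD}(D_{z_i,i},D_{z_{i-1},i})\le5\eta/4.$$

Let $\pi$ be an order that is not bad. Let $e_m$ be the probability that the kernel changes a sample of the current candidate, immediately after the $m$th switch, and put $e_0=0$. By stability of the switch test, the corresponding probability for this kernel and candidate stays at most $e_m+\eta/8$ at all later times. If the next switch is at time $i$, then
$$e_{m+1}=\mathsf{SD}(D_{z_i,i},K_{i-1}D_{z_{i-1},i})\le5\eta/4+e_m+\eta/8\le e_m+2\eta.$$

Suppose $\pi$ has $m(\pi)$ switches in total. Its final candidate is within $\eta$ of $D^*$, since both survive. Thus, at $i=i_n$,
$$\mathsf{SD}(K_iD_{z_i,i},D^*)\le2\eta\,m(\pi)+\eta/8+\eta\le2\eta\,(m(\pi)+1).$$

**There are few switches.** The survivor sets do not depend on $\pi$. For uniform $\pi$, a switch at time $i$ therefore has probability
$$1-\frac{|\mathcal V_{\tau,i}|}{|\mathcal V_{\tau,i-1}|}\le\ln\frac{|\mathcal V_{\tau,i-1}|}{|\mathcal V_{\tau,i}|}.$$
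The sum telescopes, so $\mathbb E_\pi m(\pi)\le\ln2^n\le n$. Average over $\pi$, add $\eta$ for the bad orders, and use (R1) at stage $n$. We obtain
$$\mathsf{SD}(\widehat Y_\tau,D^*)\le2\eta(n+1)+\eta+2^{-40n}\le1/n.\qquad∎$$

### 6.2 Pseudorandom Unitaries and QCMA

*Proof of Lemma 6.2.* At security parameter $n$, the key is a uniform level-$n$ index $\tau$, and $U_\tau$ is implemented by one oracle gate.

A distinguisher of size at most $2^{n/2}$ defines two tests. The test $A_0$ answers challenge queries with $U_\tau$ for uniform $\tau$. The test $A_1$ answers them with an independent Haar unitary $V$. Both have cost at most $2^n$ for large $n$.

There are at most $2^{2^n}$ distinguishers. By Theorem 5.1 and the Borel–Cantelli lemma, almost surely, for all large $n$, all these tests are $n$-stable from time $i_n$.

In the forecast at time $i_n$, the level-$n$ unitaries $U_\tau$ are Haar random, mutually independent, and independent of the rest of the oracle. So $A_0$ has the same acceptance probability as $A_1$ with $U_\tau$ overwritten by $V$ at a uniform index $\tau$.

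Fix the oracle and $V$, and let $\Psi_\ell$ be the state before the $\ell$th query to the first gate of level $n$. By the hybrid argument [BBBV97], overwriting changes the final state by at most $2\sum_\ell\|\Pi_\tau\Psi_\ell\|$, where $\Pi_\tau$ projects onto index $\tau$. The mean of each norm over $\tau$ is at most $2^{-n^9/2}$. The advantage with the actual oracle is therefore at most
$$2\cdot2^{-13n}+4\cdot2^{n/2}\cdot2^{-n^9/2}\le2^{-n}.\qquad∎$$

*Proof of Lemma 6.3.* The function $f_n$ is defined from at most $2^{2n}$ tests of cost at most $n$, one for each circuit and input. By Theorem 5.1 and the Borel–Cantelli lemma, almost surely, for all large $n$, they are all $k(n)$-stable from the birth of level $n$.

Then $f_n(z)=1$ if $C_z$ accepts some input with probability at least $2/3$, and $f_n(z)=0$ if it accepts every input with probability at most $1/3$. So one query, on the padded description of the verifier with the instance hardwired, decides any problem in $\mathbf{PromiseQCMA}^{\mathcal O}$. ∎

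### 6.3 Proper Learning and One-Way Puzzles

*Proof of Theorem 1.2.* A QPT sampler with its parameter hardwired is a polynomial-size circuit. Hence Theorem 1.1(1) gives worst-case improper learning. We prove the two hardness statements directly.

Let $N=N_n$, and let $P_\tau$ be the distribution obtained by measuring $U_\tau|0\rangle$. For a Haar state, $\Pr[P_\tau(y)>x]=(1-x)^{N-1}$. Integration gives
$$\mathbb E\,\mathsf{SD}(P_\tau,\mathrm{Unif})=(1-1/N)^N\ge1/4.$$
This distance is a $1$-Lipschitz function of the state. By Lévy's concentration inequality, it is below $1/5$ with probability $e^{-\Omega(N)}$. Almost surely it is therefore at least $1/5$ for every $\tau$ and all large $n$. We choose the oracle to satisfy this as well.

For a Haar state, $t$ measurement outcomes are within $t^2/N$ of uniform. Indeed, under both distributions a collision has probability at most $t^2/N$, and the two agree conditional on no collision. By Lemma 6.2, polynomially many samples of $P_\tau$, for uniform $\tau$, are computationally indistinguishable from uniform.

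**Proper learning.** Let $\mathcal S$ output a uniform pair $(\tau,b)$. Let $\mathcal D(\tau,0)=P_\tau$, and let $\mathcal D(\tau,1)$ be uniform. A proper hypothesis $(\tau',b')$ with error at most $1/10$ must have $b'=b$. Every QPT learner thus achieves this error with probability at most $1/2+\mathsf{negl}(n)$.

**One-way puzzles.** Draw $n$ independent pairs $(\tau_m,b_m)$. The puzzle contains $n^{10}$ samples from each $\mathcal D(\tau_m,b_m)$, and the answer is $(b_1,\dots,b_n)$.

Let $S_\tau=\{y:P_\tau(y)>1/N\}$. The verifier decodes a block as $1$ exactly when, for every $\tau$, the frequency of $S_\tau$ in that block is within $1/10$ of $|S_\tau|/N$. It accepts only the decoded string. By Hoeffding's inequality and a union bound over the $2^{n^9}$ indices, decoding is correct with overwhelming probability.

So a successful adversary must, up to negligible error, output $(b_1,\dots,b_n)$. By a hybrid argument, replacing every block with uniform samples changes that probability negligibly. After the replacement it is at most $2^{-n}$. ∎
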